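# The nondominated set of a biobjective linear fractional program is computable in output-polynomial time if and only if P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nondominated set of two linear fractional objectives over a rational polytope is a chain of line segments and hyperbolic arcs. This paper proves that the chain can be computed in time polynomial in the input size and the number of its pieces if and only if P = NP. Deciding whether it is a single line segment is coNP-complete, even if one objective is linear and the denominator of the other is nearly constant. Deciding whether there are more than two efficient extreme points is NP-complete. We also give an exact iterative algorithm that solves three linear programs per iteration and has polynomial delay when the second numerator is generic.

*Keywords:* Multiple objective programming; Fractional programming; Nondominated set; Output-sensitive complexity; Linear programming.

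## 1. Introduction

A multiobjective linear fractional programming (MOLFP) problem asks for the best compromises among several ratios of affine functions on a polyhedron. Such ratios measure, for instance, return on investment or output per unit of time. The complete answer to the problem is its nondominated set, which shows every available trade-off.

Many methods have been designed to obtain this set or parts of it. Kornbluth and Steuer [1] adapted the simplex method to weakly efficient solutions, and Nykowski and Zolkiewski [2] generated efficient extreme points. Choo and Atkins [3] solved the biobjective problem by parametric pivoting, and Cambini et al. [4] surveyed later methods for this case. Costa [5] computed individual solutions by maximizing weighted sums of the ratios. Valipour et al. [6] extended the method of Dinkelbach [7] to a sequence of linear programs that converges to one efficient solution. Stanojević and Stanojević [8] used linear programs to approximate the nondominated set.

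The exact set may have exponentially many pieces. A good exact algorithm should therefore be *output-polynomial*, that is, polynomial in the sizes of the input and the answer. For linear objectives such algorithms exist. Bökler and Mutzel [9] treated any fixed number of objectives, and Bökler et al. [10] obtained polynomial delay for two.

The closest negative result for ratios is due to Matsui [11], who proved that optimizing a sum of two linear ratios is NP-hard. Boveroux et al. [12] obtained related results for linear programs with a parameter in the constraint matrix. Such results do not decide whether output-polynomial algorithms exist. Indeed, minimizing the product of two positive linear objectives is also NP-hard [11], although their nondominated set can be listed with polynomial delay. Output-polynomial algorithms have been ruled out, unless P = NP, for discrete problems such as multiobjective shortest paths [10]. To our knowledge, the question has remained open for MOLFP.

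The present paper settles it. For two objectives, rational data and a compact feasible region, we prove the following.

1. An output-polynomial algorithm exists if and only if P = NP. It is coNP-complete to decide whether the nondominated set is a line segment. Unless NP = RP, it cannot be computed in polynomial time even when it is known to consist of at most four segments (Theorem 4.2).
2. It is NP-complete to decide whether there are more than two efficient, or weakly efficient, extreme points (Theorem 4.3).
3. Deterministic methods that learn the objectives only through subproblems of the type used in [5–7] can need exponentially many subproblems to recognize a line segment. This requires no complexity assumption (Theorem 5.1).
4. An iterative algorithm computes the nondominated set exactly, with three linear programs per iteration. It has polynomial delay whenever the coefficient vector of the second numerator avoids finitely many hyperplanes (Theorem 3.1).

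The first result follows from a realization theorem (Theorem 4.1). Any sequence of heights computed by a Boolean circuit can be scaled down and placed along a line so that the resulting polygonal curve is *exactly* the nondominated set of a problem of polynomial size.

Section 2 fixes the notation. Section 3 develops the algorithm, and Section 4 contains the main results. Section 5 gives an example and the lower bound for existing types of subproblems. Section 6 concludes.

## 2. Preliminaries

We consider the problem

$$
\max\ Z(x)=\big(z_1(x),z_2(x)\big)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}, \tag{1}
$$

where $X$ is nonempty and compact, $z_i=N_i/D_i$, the functions $N_i,D_i$ are affine, and $D_i>0$ on $X$. All data are rational, and *size* means binary encoding length. We use the standard facts that linear programs are solvable in polynomial time and that extreme points have polynomial size [13].

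**Definition 2.1** (*See for instance [14]*). A point $x\in X$ is *efficient* if no $y\in X$ satisfies $Z(y)\ge Z(x)$ and $Z(y)\ne Z(x)$. It is *weakly efficient* if no $y\in X$ is strictly better in both objectives. The image of the efficient points under $Z$ is the *nondominated set* $Y_N$.

The transformation $x\mapsto (x,1)/D_1(x)$ of Charnes and Cooper [15] turns Problem (1) into a problem of the same form with the same $Y_N$ and a linear first objective. We may therefore write

$$z_1=s,\qquad z_2=N/D,$$

with $s,N,D$ affine. Among the maximizers of $z_2$, let $x^0$ be one with the largest value of $s$. Put

$$\sigma_-=s(x^0),\qquad \sigma_+=\max_X s,\qquad F(\sigma)=\max\{z_2(x):x\in X,\ s(x)=\sigma\}.$$

**Lemma 2.1.** *The function $F$ is strictly decreasing on $[\sigma_-,\sigma_+]$, and its graph over this interval is $Y_N$.*

**Proof.** Let $\sigma_-\le\sigma<\sigma'\le\sigma_+$, and let $x'$ attain $F(\sigma')$. Then $z_2(x')<z_2(x^0)$, so $z_2$ decreases strictly along the segment from $x^0$ to $x'$. This segment contains a point with $s=\sigma$. Hence $F(\sigma)>F(\sigma')$. Points with $s<\sigma_-$ are dominated by $x^0$, and the claim follows. □

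It is classical that $F$ is piecewise linear fractional (see [3,4]). This also follows from Theorem 3.1 below.

**Definition 2.2.** An *arc* is the graph of $F$ over a maximal interval of positive length on which $F$ equals one ratio of affine functions. The number of arcs is denoted by $K$. *Computing $Y_N$* means listing these intervals and functions, or the single point of $Y_N$ if $\sigma_-=\sigma_+$. An algorithm is *output-polynomial* if its time is polynomial in the input size and $K$. It has *polynomial delay* if the time before, between and after its outputs is polynomial in the input size.

We shall combine polytopes as in the disjunctive formulation of Balas [16]. Let $R_l=\{x:A_lx\le b_l\}$, $l=1,\dots,m$, where $A_lx\le0$ implies $x=0$. Their *join* is

$$\Big\{(x^l,\theta_l)_{l=1}^m:\ A_lx^l\le\theta_lb_l,\ \ \theta_l\ge0,\ \ \textstyle\sum_l\theta_l=1\Big\}.$$

It is the convex hull of copies of the $R_l$, and each copy is a face. Its extreme points are thus exactly those of the copies. Affine functions $c_l^tx+d_l$, prescribed separately on the $R_l$, extend to the join as $\sum_l(c_l^tx^l+d_l\theta_l)$.

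## 3. An iterative algorithm for the nondominated set

For $w>0$ define

$$\Phi_w(x,y)=w\big(s(y)-s(x)\big)+N(y)D(x)-N(x)D(y),$$

$$S(w)=\{x\in X:\ \Phi_w(x,y)\le0\ \text{ for all }y\in X\},\qquad I(w)=s(S(w)).$$

The function $\Phi_w$ is affine in each argument, and $\Phi_w(x,y)=-\Phi_w(y,x)$.

By duality, $c^ty+c_0\le0$ holds for all $y\in X$ if and only if some $\pi\ge0$ satisfies $A^t\pi\ge c$ and $b^t\pi+c_0\le0$. If $(c,c_0)$ depends affinely on some unknowns, this is a linear system in those unknowns and $\pi$. In particular, $S(w)$ is a polytope over which one can optimize by a single linear program, and $I(w)$ is a closed interval.

Part (a) of the next lemma is the known description of efficiency by a skew-symmetric variational inequality; see Yen and Phuong [17] and, in the language of symmetric games, Aziz et al. [18]. We derive it from the efficiency test of [6].

**Lemma 3.1.**

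(a) *A point is efficient if and only if it belongs to $S(w)$ for some $w>0$.*

(b) *If $w<w'$, $x\in S(w)$ and $x'\in S(w')$, then $s(x)\le s(x')$.*

**Proof.** (a) We have

$$\Phi_w(x,y)=w\big(z_1(y)-z_1(x)\big)+D(x)D(y)\big(z_2(y)-z_2(x)\big),$$

so the points of $S(w)$ are efficient. Conversely, let $x$ be efficient. Maximize the sum of $s(y)-s(x)$ and $N(y)-z_2(x)D(y)$ over $y\in X$, subject to both terms being nonnegative. The optimal value is zero. Duality gives $\lambda_1,\lambda_2\ge0$ such that

$$(1+\lambda_1)\big(s(y)-s(x)\big)+(1+\lambda_2)\big(N(y)-z_2(x)D(y)\big)\le0\quad\text{for all }y\in X.$$

Thus $x\in S(w)$ for $w=D(x)(1+\lambda_1)/(1+\lambda_2)$.

(b) Adding $\Phi_w(x,x')\le0$ and $\Phi_{w'}(x',x)\le0$ gives $(w-w')(s(x')-s(x))\le0$. □

**Definition 3.1.** A weight $w>0$ is *critical* if $I(w)$ has positive length. The number of critical weights is denoted by $H$.

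**Lemma 3.2.** *Let $\sigma_-<\sigma_+$. There are finitely many critical weights $w_1<\dots<w_H$, and each is rational of polynomial size. Moreover, $I(w_k)=[\sigma_{k-1},\sigma_k]$, where $\sigma_-=\sigma_0<\dots<\sigma_H=\sigma_+$.*

**Proof.** Take $\sigma\in[\sigma_-,\sigma_+]$ that is not the value of $s$ at an extreme point of $X$. The maximum $F(\sigma)$ is attained at an extreme point $x$ of $X\cap\{s=\sigma\}$. This point lies in the relative interior of an edge $[x',x'']$ of $X$ with $s(x')\ne s(x'')$. It is efficient, so $x\in S(w)$ for some $w>0$.

The affine function $\Phi_w(x,\cdot)$ is nonpositive on $X$ and zero at $x$. It therefore vanishes on the edge. Since $\Phi_w(x,x'')$ is a positive multiple of $\Phi_w(x',x'')$, we obtain

$$w=\frac{N(x')D(x'')-N(x'')D(x')}{s(x'')-s(x')}. \tag{2}$$

There are finitely many numbers (2), each of polynomial size. The closed intervals $I(w)$ of the critical ones cover all but finitely many points of $[\sigma_-,\sigma_+]$, and hence cover all of it. By Lemma 3.1(b), the intervals of different weights are ordered and have disjoint interiors. So there is no other critical weight. □

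**Algorithm 3.1.**

*Step 0.* Compute $x^0$ and $\sigma_+$ by three linear programs. Output $Z(x^0)$ and set $k=0$.

*Step 1.* Put $(\sigma,\lambda)=Z(x^k)$. If $\sigma=\sigma_+$, stop.

*Step 2.* Find $y^k$ maximizing $D(x)$ subject to $x\in X$, $s(x)=\sigma$ and $N(x)=\lambda D(x)$.

*Step 3.* Find the largest $\mu$ such that

$$N(y)-\lambda D(y)+\mu\big(s(y)-\sigma\big)\le0\quad\text{for all }y\in X. \tag{3}$$

Set $w=\mu D(y^k)$, written in lowest terms.

*Step 4.* Find $x^{k+1}$ maximizing $s$ over $S(w)$. Output the image under $Z$ of the segment $[y^k,x^{k+1}]$. Increase $k$ by one and go to Step 1.

**Theorem 3.1.**

(a) *Algorithm 3.1 performs Steps 2–4 exactly $H$ times, each time in polynomial time. Its output covers exactly $Y_N$, and $K\le H$.*

(b) *Fix $X$, $z_1$ and $D_2$. If the coefficient vector of $N_2$ lies outside a certain finite union of hyperplanes, then $K=H$, and the algorithm computes $Y_N$ with polynomial delay.*

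**Proof.** The case $\sigma_-=\sigma_+$ is trivial, so let $\sigma_-<\sigma_+$.

(a) Suppose that $x^k$ is efficient and $s(x^k)=\sigma_k<\sigma_+$. By Lemmas 3.1(b) and 3.2, $w_{k+1}$ is the largest weight whose interval contains $\sigma_k$.

The efficient points with $s=\sigma_k$ are the feasible points of Step 2. Such a point $x$ belongs to $S(w)$ exactly when $\mu=w/D(x)$ satisfies (3). The solutions of (3) include a positive number, and they are bounded above because $\sigma_k<\sigma_+$. Step 3 therefore gives $w=w_{k+1}$, with $y^k\in S(w)$. Step 4 then gives $s(x^{k+1})=\sigma_{k+1}$.

The segment $[y^k,x^{k+1}]$ lies in the convex set $S(w)$, so its image is the graph of $F$ on $[\sigma_k,\sigma_{k+1}]$. Since $s$ is an affine parameter on the segment, $F$ is linear fractional there. Hence $K\le H$.

Each of Steps 2–4 is one linear program. The data of Step 4 depend only on the input and on $w_{k+1}$. By Lemma 3.2, the size of $x^{k+1}$ is thus bounded by a polynomial that does not depend on $k$. The same then holds for the data of the next Steps 2 and 3.

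(b) For an edge $E$ on which $s$ is not constant, let $E(\sigma)$ be the point of its line with $s=\sigma$. Let $F_E(\sigma)=N(E(\sigma))/D(E(\sigma))$.

An interior point of $I(w_k)$ belongs to no other $I(w)$. By the proof of Lemma 3.2, some edge $E_k$ whose number (2) equals $w_k$ attains $F$ at infinitely many points of $I(w_k)$. Thus $F=F_{E_k}$ on $I(w_k)$, and the edges $E_k$ are distinct.

For distinct edges $E,E'$ of this kind, fix $\sigma$ such that $E'(\sigma)\in X$ and $E'(\sigma)\ne E(\sigma)$. The identity $F_E=F_{E'}$ requires

$$N(E(\sigma))\,D(E'(\sigma))=N(E'(\sigma))\,D(E(\sigma)).$$

Since $D(E'(\sigma))>0$, this is a nontrivial linear equation in the coefficients of $N$, and hence of $N_2$. Outside these finitely many hyperplanes, the functions $F_{E_k}$ are distinct, so $K=H$. □

## 4. Main results

We now show that $H$ can be exponentially large while $K=1$, and that the invisible breakpoints can carry a computation. Integers are given to and returned by Boolean circuits in binary.

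The following lemma combines two known devices. One is the cube of Klee and Minty [19], built by reflections so that all its vertices appear in a planar projection (compare [20,21]). The other is the simulation of a circuit by linear inequalities, which Avis et al. [22] also use together with a small objective coefficient.

**Lemma 4.1.** *Let $q\ge1$, and let a Boolean circuit compute $g:\{0,\dots,2^q-1\}\to\mathbb Z_{\ge0}$. In polynomial time one can construct a polytope $R$, affine functions $u,v,h$, and a positive integer $C$ with the following properties. Here $i$ ranges over $\{0,\dots,2^q-1\}$ and $Q_i=v-2iu+i^2$.*

(a) *The image of $R$ under $(u,v)$ is the convex hull of the points $(i,i^2)$. In particular, $|u-i|\le Q_i\le(2^q-1)^2$ on $R$.*

(b) *$Q_i$ vanishes at exactly one point $r^i\in R$. It is an extreme point, and $(u,v,h)(r^i)=(i,i^2,g(i))$.*

(c) *$|h-g(i)|\le CQ_i$ on $R$.*

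**Proof.** Put $\xi_0=0$, and for $k=1,\dots,q$ impose

$$\alpha_k:=\xi_k-\xi_{k-1}\ge0,\qquad \beta_k:=2^k-1-\xi_k-\xi_{k-1}\ge0. \tag{4}$$

By induction $0\le\xi_k\le2^k-1$, so $\alpha_k+\beta_k=2^k-1-2\xi_{k-1}\ge1$. At an extreme point of (4), exactly one inequality of each pair is therefore active. Label that point by $\tau\in\{0,1\}^q$, where $\tau_k=0$ if $\alpha_k=0$ and $\tau_k=1$ if $\beta_k=0$.

Every label gives a feasible point, in which $\xi_k$ equals either $\xi_{k-1}$ or $2^k-1-\xi_{k-1}$. By induction, $\tau\mapsto\xi_q$ is a bijection onto $\{0,\dots,2^q-1\}$. Let $\tau^i$ be the label with $\xi_q=i$.

Define $u=\xi_q$ and $v=\sum_k(2^k-1)\alpha_k$. For two points, the second marked by primes,

$$\alpha_k\beta_k'+\alpha_k'\beta_k=(2^k-1)(\alpha_k+\alpha_k')-2\xi_k\xi_k'+2\xi_{k-1}\xi_{k-1}'.$$

Summation over $k$ gives

$$v+v'-2uu'=\sum_k(\alpha_k\beta_k'+\alpha_k'\beta_k). \tag{5}$$

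Taking both points equal to one extreme point shows that $v=u^2$ there. Taking the second point to be the one with label $\tau^i$ then yields

$$Q_i\ \ge\sum_{k:\,\tau_k^i=0}\alpha_k+\sum_{k:\,\tau_k^i=1}\beta_k. \tag{6}$$

Now introduce continuous variables $\tau_k\in[0,1]$ with $\tau_k\le\alpha_k$ and $1-\tau_k\le\beta_k$. By (6), $|\tau_k-\tau_k^i|\le Q_i$ for all $k$ and $i$.

Construct a circuit of polynomial size, consisting of $G$ NAND gates, that maps $\tau^i$ to the $\ell$ binary digits of $g(i)$. For a gate with input variables $\gamma',\gamma''$, add a variable $\gamma\in[0,1]$ with

$$\gamma\ge1-\gamma',\qquad\gamma\ge1-\gamma'',\qquad\gamma\le2-\gamma'-\gamma''.$$

All these constraints together define $R$. Let $h$ be the sum of the output variables, weighted by $1,2,\dots,2^{\ell-1}$.

Fix $i$. Call the distance of a variable from its Boolean value on input $\tau^i$ its *error*. If a gate has Boolean value 0, then both inputs have value 1, and its error is $\gamma\le(1-\gamma')+(1-\gamma'')$. If it has value 1, then one input, say $\gamma'$, has value 0, and its error is $1-\gamma\le\gamma'$. In both cases the error is at most the sum of the input errors. All errors are thus at most $2^GQ_i$, which gives (c) with $C=2^{G+\ell}$.

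If $Q_i=0$, then (6) determines $\xi$, and all errors vanish. The point so determined is feasible. It is the unique minimizer of the affine function $Q_i$, which proves (b).

Thus every extreme point of (4) extends to a point of $R$, which gives the image in (a). The inequalities in (a) hold at each point $(i',i'^2)$, because $|i'-i|\le(i'-i)^2\le(2^q-1)^2$. They extend to the convex hull. □

**Theorem 4.1** (*Realization*). *Let $q\ge2$ and $M=2^q-1$, and let $\delta>0$ be rational. Let a Boolean circuit compute $f:\{0,\dots,M\}\to\mathbb Z_{\ge0}$, and extend $f$ to $[0,M]$ by linear interpolation. In polynomial time one can construct a rational $\eta>0$ and an instance of Problem (1), with $z_1$ linear and $1\le D_2\le1+\delta$ on $X$, such that*

$$Y_N=\{(\sigma,\,-\sigma+\eta f(\sigma)):\ 0\le\sigma\le M\}.$$

The idea is to produce each unit step of this curve by a segment on which the denominator is constant. The constant increases from one step to the next, and this keeps mixtures of different steps below the curve.

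**Proof.** *Construction.* Let $B=\lceil(M+1)/\delta\rceil$. Let $U=2^\ell$, where $\ell$ is the number of output bits of the circuit, so that $f\le U$. For $t,e\in\{0,1\}$, apply Lemma 4.1 with $q-1$ bits to

$$g_{t,e}(i)=f(2i+t)\,(B+2i+t+e).$$

This gives four polytopes $R_{t,e}$. Let $C$ be the largest of their constants, and let $X$ be their join. Put

$$\eta=\frac1{2M^2\big(C+2U(B+M+1)\big)},\qquad \psi(\sigma)=-\sigma+\eta f(\sigma).$$

On $R_{t,e}$ prescribe

$$s=2u+t,\qquad D=B+s+e,\qquad N=-(4v+4tu+t)-(B+e)s+\eta h. \tag{7}$$

Take $z_1=s$ and $z_2=N/D$. On $X$ we have $0\le s\le M$ and $B\le D\le B+M+1$. So $N_2=N/B$ and $D_2=D/B$ satisfy the required bounds.

On $[j,j+1]$, the function $\psi$ has slope $-m_j$, where

$$m_j=1-\eta\big(f(j+1)-f(j)\big)\ge\tfrac12 .$$

Hence $\psi$ is strictly decreasing. It suffices to show that its graph is attained and that no point of $Z(X)$ lies above it.

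*The graph is attained.* For $J=2i+t$, the values of $(s,D,N)$ at $r^i\in R_{t,e}$ form the point

$$a_{J,e}=\big(J,\ B+J+e,\ \psi(J)(B+J+e)\big). \tag{8}$$

On the segment from $a_{j,1}$ to $a_{j+1,0}$, the denominator is the constant $B+j+1$. This segment therefore produces the graph of $\psi$ on $[j,j+1]$.

*No point lies above the graph.* Fix $j\in\{0,\dots,M-1\}$ and $\sigma\in[j,j+1]$. We claim that the affine function

$$L_{j,\sigma}=N-\psi(\sigma)D+m_j(B+j+1)(s-\sigma) \tag{9}$$

is nonpositive on $X$. It is enough to check this on each $R_{t,e}$.

Let $J=2i+t$ be the member of $\{j,j+1\}$ with parity $t$. Write

$$Q=Q_i,\qquad \Delta=s-J=2(u-i),\qquad \rho=\sigma-J,\qquad \rho'=j+1-J-e.$$

Lemma 4.1 gives $|\Delta|\le2Q$ and $Q\le M^2$. Since $4v+4tu+t=J^2+2J\Delta+4Q$, we get from (7)

$$N=\psi(J)(B+J+e)-(2J+B+e)\Delta-4Q+\eta\big(h-g_{t,e}(i)\big).$$

Also $D=B+J+e+\Delta$, $s-\sigma=\Delta-\rho$ and $\psi(J)-\psi(\sigma)=m_j\rho$. Substitution into (9) gives

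$$L_{j,\sigma}=-m_j\rho\rho'+(\rho+\rho')\Delta-4Q+\eta\Gamma,$$

where

$$\Gamma=h-g_{t,e}(i)-\Delta\Big[f(\sigma)+\big(f(j+1)-f(j)\big)(B+j+1)\Big].$$

By Lemma 4.1(c), $|\Gamma|\le\big(C+2U(B+M+1)\big)Q$. Hence $\eta|\Gamma|\le Q/(2M^2)$.

The numbers $\rho,\rho'$ both lie in $[0,1]$ if $J=j$, and both lie in $[-1,0]$ if $J=j+1$. So $\kappa=\rho\rho'$ lies in $[0,1]$, and $|\rho+\rho'|\le1+\kappa$. Therefore

$$L_{j,\sigma}\le-\frac\kappa2-2(1-\kappa)Q+\frac Q{2M^2}\le0.$$

The last step uses $1/2\ge Q/(2M^2)$ and $2Q\ge Q/(2M^2)$.

Finally, for $x\in X$ apply the claim with $\sigma=s(x)$. It gives $z_2(x)\le\psi(z_1(x))$. □

**Theorem 4.2.** *The following statements hold for Problem (1).*

(a) *Deciding whether $Y_N$ is a line segment (possibly a point) is coNP-complete.*

(b) *$Y_N$ is computable in output-polynomial time if and only if P = NP.*

(c) *Unless NP = RP, no polynomial-time algorithm computes $Y_N$ on all instances in which it consists of at most four line segments.*

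(d) *Computing $K$ is #P-hard. Deciding whether every point of $Y_N$ maximizes some positively weighted sum of the objectives is coNP-hard.*

*For each fixed rational $\delta>0$, all the hardness statements remain true when $z_1$ is linear and $1\le D_2\le1+\delta$ on $X$.*

**Proof.** Let $\varphi$ be a Boolean formula in $q-3$ variables, and let $\#\varphi$ be its number of satisfying assignments. Identify assignments with integers. Define $f(8i+4)=\varphi(i)$, and let $f=0$ at all other integers in $[0,M]$. Apply Theorem 4.1.

The nondominated set follows the line $z_1+z_2=0$, except for a triangular peak over $[8i+3,8i+5]$ for each satisfying assignment $i$. All arcs are line segments, and

$$K=3\,\#\varphi+1. \tag{10}$$

(a) Hardness follows from (10). For membership in coNP, note that minimizing and maximizing $s$ over $S(w)$ decides whether a given $w$ is critical. It also gives the formula for $F$ on $I(w)$. If $Y_N$ is not a segment, then either one critical weight has a nonaffine formula or two have different formulas. By Lemma 3.2, these weights form a certificate of polynomial size.

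(b) Suppose that an output-polynomial algorithm exists. Run it on the above instance for the time it is allowed when $K=1$. By (10), $\varphi$ is unsatisfiable exactly when the algorithm stops within this time and returns one arc. Hence P = NP.

Conversely, suppose that P = NP. If $Y_N$ is not a point, Algorithm 3.1 finds $w_1$. Given a critical weight $w$ and a rational $r$, ask whether some critical weight in $(w,r]$ has a formula for $F$ different from that of $w$. By the proof of (a), this question is in NP, and hence in P.

Critical weights have polynomial size. Binary search and rational reconstruction [13] therefore find the smallest such weight $w'>w$, or show that there is none, in polynomial time. The current arc ends at $\min I(w')$ in the first case and at $\sigma_+$ in the second. Repeating this lists the arcs with polynomial delay.

(c) If $\#\varphi\le1$, then $K\le4$. Such an algorithm would thus decide satisfiability in polynomial time for formulas with at most one satisfying assignment. Valiant and Vazirani [23] proved that this implies NP = RP.

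(d) The first claim follows from (10). If $\#\varphi=0$, every point of $Y_N$ maximizes $z_1+z_2$. Now let $\#\varphi>0$. The point $(1,-1)\in Y_N$ is the midpoint of $(0,0),(2,-2)\in Y_N$, so it can maximize a weighted sum only for equal weights. But the maximum of $z_1+z_2$ is $\eta>0$. □

The construction also has a consequence for ordinary sensitivity analysis. The optimal value of a linear program is convex or concave in a cost coefficient or a right-hand side. Three evaluations then decide whether it is affine on an interval where it is finite. A matrix entry behaves differently.

**Corollary 4.1.** *Let a single entry of the constraint matrix of a linear program vary over a given interval. It is coNP-hard to decide whether the optimal value is an affine function of this entry, even if the program is feasible and bounded throughout the interval.*

**Proof.** For the instance in the proof of Theorem 4.2, consider

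$$\max\{s(x):\ x\in X,\ d=D(x),\ N(x)\ge\lambda d\},\qquad -M\le\lambda\le0.$$

Its value is $\psi^{-1}(\lambda)$, which is affine exactly when $\varphi$ is unsatisfiable. □

We turn to the extreme points sought by methods such as [1,2].

**Theorem 4.3.** *From a Boolean formula $\varphi$ one can construct, in polynomial time, an instance of Problem (1) in which every weakly efficient point is efficient and exactly $2+\#\varphi$ extreme points are efficient. Consequently, it is NP-complete to decide whether there are more than two efficient, or weakly efficient, extreme points. Unless P = NP, these points cannot be listed in time polynomial in the input size and their number.*

**Proof.** Let $\varphi$ have $q\ge1$ variables, and put $T=2^{q+2}$. We build two polytopes.

First apply Lemma 4.1 with $q+2$ bits and $g=0$. Put $D=u+1$, $W=v+2u+1$ and

$$X_0=\{(r,s):\ r\in R,\ 1\le s\le T^2-T+D(r)\}.$$

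Next apply the lemma with $q$ bits and $g=\varphi$. Let $X_1$ be the possibly empty part of that polytope where $h=1$. On it put $D=2u+2$ and $s=W=4v+8u+4$.

Let $X$ be the join of $X_0$ and $X_1$, with

$$z_1=s,\qquad z_2=-(s+W)/D.$$

On $X$ we have $1\le s\le T^2$. Moreover, $(D,W)$ is a convex combination of the points $(J,J^2)$, $J=1,\dots,T$. On $X_1$, only even values of $J$ are needed. Thus, for $j=1,\dots,T$,

$$\Lambda_j:=W-2jD+j^2\ge|D-j|.$$

Given a point of $X$, choose $j\in\{1,\dots,T\}$ with $|s-j^2|\le j$. Then

$$D\Big(z_2+\frac{s+j^2}{j}\Big)=-\Lambda_j+(D-j)\,\frac{s-j^2}{j}\le0. \tag{11}$$

Equality holds at the point $(r^{j-1},s)$, which belongs to $X_0$. Hence $F(\sigma)=-(\sigma+j^2)/j$ on $[j^2-j,j^2+j]\cap[1,T^2]$. This function is continuous and strictly decreasing on $[1,T^2]$. A point is therefore efficient exactly when equality holds in (11).

The only point with $s=T^2$ is the efficient point $(r^{T-1},T^2)$. Every inefficient point thus has $s<T^2$ and $z_2<F(s)$. By continuity of $F$, it is not weakly efficient.

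At an extreme point of $X_0$, one of the two bounds on $s$ is active. Take $j=1$ for the lower bound and $j=T$ for the upper bound. In both cases $|s-j^2|<j$, so equality in (11) forces $\Lambda_j=0$. On $X_0$ we have $\Lambda_j=Q_{j-1}$. So $X_0$ contributes exactly two efficient extreme points, namely $(r^0,1)$ and $(r^{T-1},T^2)$.

At an efficient point of $X_1$, equality in (11) gives $\Lambda_j=\pm(D-j)$ for one choice of sign. Every even $J$ used in the convex combination must then satisfy $(J-j)^2=\pm(J-j)$ with that sign. This equation has two consecutive integer solutions, and only one is even. By Lemma 4.1(b), the point is some $r^i$, and $h=1$ gives $\varphi(i)=1$.

Conversely, if $\varphi(i)=1$, then $r^i$ is an extreme point of $X_1$ and gives equality in (11) with $j=2i+2$. This proves the count.

Both decision problems are in NP, since an extreme point has polynomial size and its efficiency or weak efficiency is tested by one linear program. The last assertion follows by limiting the running time, as in Theorem 4.2(b). □

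## 5. An example and a comparison with existing techniques

**Example 5.1.** On the simplex $x_1+x_2+x_3+x_4=1$, $x\ge0$, let

$$s=x_2+x_3+2x_4,\qquad D=x_1+x_2+2x_3+2x_4,\qquad N=-x_2-2x_3-4x_4.$$

Then $D(z_1+z_2)=-(x_1x_3+2x_1x_4+x_2x_4)$, and $Y_N$ is the segment from $(0,0)$ to $(2,-2)$. With $\mathbf e_i$ denoting the unit vectors, Algorithm 3.1 runs as follows.

| $k$ | $Z(x^k)$ | $y^k$ | $\mu$ | $w$ | $x^{k+1}$ |
|---|---|---|---|---|---|
| 0 | $(0,0)$ | $\mathbf e_1$ | 1 | 1 | $\mathbf e_2$ |
| 1 | $(1,-1)$ | $\mathbf e_3$ | 2 | 4 | $\mathbf e_4$ |

Here $K=1$ and $H=2$. At $(1,-1)$ the denominator jumps from 1 to 2, but $Y_N$ shows no breakpoint. The construction of Theorem 4.1 with $f=0$ repeats this pattern exponentially often. By (9), its critical weights are $(B+j+1)^2$ for $0\le j<M$, so $K=1$ and $H=2^q-1$.

The subproblems in [5–7] optimize a linear or linear fractional function of the numerators and denominators, possibly under bounds on the ratios. The following model includes them.

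**Definition 5.1.** A *query* consists of a closed convex set $\mathcal C\subseteq\mathbb R^3$ and a continuous quasiconcave function on $\mathcal C$. The function is maximized over the vectors $(s,D,N)(x)\in\mathcal C$ with $x\in X$. The answer is either an optimal $x$ together with $(s,D,N)(x)$, or a report of infeasibility. A *query method* knows $X$ and learns about the objectives only through queries.

**Theorem 5.1.** *For each $q\ge2$ there is a family of instances, of size polynomial in $q$ and with a common feasible region, that has the following property. Every deterministic query method that computes $Y_N$ on this family can be forced to make at least $2^{q-1}$ queries on a member whose nondominated set is a line segment.*

**Proof.** Use the construction (7) with $f=0$, $\eta=0$ and $B=1$. Its image under $(s,D,N)$ is the convex hull $P$ of the points $a_{J,e}$ in (8). At these points,

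$$L_{j,\sigma}=-(J-\sigma)(J+e-j-1)\le0.$$

Let $V_j$ consist of the four points $a_{J,e}$ with $J\in\{j,j+1\}$. Each of $L_{j,j}$ and $L_{j,j+1}$ vanishes at exactly three of the points $a_{J,e}$. These three are not collinear and belong to $V_j$. So $P$ is three-dimensional, and the two functions define the two facets containing the edge $[a_{j,1},a_{j+1,0}]$. Let $c_j$ be the midpoint of this edge, and put $p_j=c_j+(0,0,\varepsilon)$ with $\varepsilon>0$.

Join one extra point to the feasible region. In the *reference instance*, map it to $a_{0,0}$. Then $Y_N$ is a segment of the line $z_1+z_2=0$. In *instance $j$*, for each of the $2^{q-1}$ even numbers $j\in[0,M-1]$, map it to $p_j$. There $z_1+z_2>0$, so the nondominated set is different. Let $P_j=\operatorname{conv}(P\cup\{p_j\})$.

For small $\varepsilon$, two facts hold.

(i) $P_j\setminus P\subseteq\operatorname{conv}(V_j\cup\{p_j\})$. Indeed, $p_j$ violates only the inequalities of the two facets containing $c_j$.

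(ii) For distinct even $j,k$, the midpoint of any point of $V_j\cup\{p_j\}$ and any point of $V_k\cup\{p_k\}$ lies in $P$. This is clear unless one of the points is $p_j$ or $p_k$, say $p_j$. For $\varepsilon=0$, the other point lies on neither facet containing $c_j$. The midpoint is then interior to $P$, and it stays in $P$ for small $\varepsilon$.

The points and facets involved lie in $\mathbb R^3$ and have size $O(q)$, so some $\varepsilon=2^{-O(q)}$ suffices. By (i), (ii) and convexity, the midpoint of a point of $P_j\setminus P$ and a point of $P_k\setminus P$ lies in $P$. A convex set disjoint from $P$ therefore meets at most one $P_j$.

Answer every query as in the reference instance, giving weight zero to the extra point. Consider the points of $\mathcal C$ that are strictly better than the answer, or all of $\mathcal C$ if the answer is infeasibility. They form a convex set disjoint from $P$. Hence the answer is also valid for all but at most one instance $j$.

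After fewer than $2^{q-1}$ queries, the answers are consistent with both the reference instance and some instance $j$. The method cannot yet determine $Y_N$. □

## 6. Concluding remarks

Linear programming is enough to find an efficient solution of an MOLFP problem [6]. For two objectives, it also yields the whole nondominated set, at a cost of three linear programs per critical weight. However, exponentially many critical weights can lie behind a single line segment, and no algorithm is output-polynomial on all instances unless P = NP. One nearly constant denominator is enough to separate the fractional problem from the linear one. The hardness results extend to any larger number of objectives by adding constant objectives.

The peaks in Theorem 4.2 are exponentially small. Our results therefore do not exclude approximation algorithms whose time is polynomial in the reciprocal of the tolerance. We leave open whether the positive result for generic data, Theorem 3.1(b), extends to every fixed number of objectives.
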